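# How much symmetry does sparse projection need? A classification over all coordinate symmetry groups

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms for minimization over sparse symmetric sets use the fact that a nearest $s$-sparse feasible point can be found by one sort and one convex subproblem. We determine what remains of this fact when the convex set is invariant only under a subgroup $G$ of the permutations. First, we express the optimal number of convex subproblems exactly as a combinatorial invariant of $G$. It equals one precisely when $G$ is $s$-transitive. We then evaluate this invariant up to a polynomial. The 3-cycles of $G$ partition the coordinates into blocks; let $M$ be the number of ways to distribute $s$ nonzeros among them. For absolute constants $c>0$ and $s_0$, and all $s_0\le s\le n/2$, the optimal number lies between $M^c/2$ and $2M^2$. Thus symmetries not generated by 3-cycles give at most a polynomial saving, and every group without a 3-cycle requires $\frac12\binom ns^c$ subproblems. The classification extends to all groups of signed permutations. The lower bound uses the classification of finite simple groups.

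**Keywords** Sparse optimization · symmetric sets · sparse projection · oracle complexity · permutation groups

**AMS Subject Classification:** 90C26; 90C60; 20B05.

## 1 Introduction

Many methods for cardinality-constrained optimization repeatedly compute a nearest sparse point of a convex set. In general, there are $\binom ns$ supports to consider. If the set is invariant under all coordinate permutations, and is either nonnegative or invariant under sign changes, then sorting identifies the right one. This is why the penalty decomposition method of Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev [15] can keep the convex set and the cardinality constraint in the same block.

Constraint sets often have a large symmetry group that is not the full one. A constraint on a signal may be invariant under cyclic shifts, one on edge weights under relabeling of vertices, and one on a matrix under row and column permutations. We ask **which symmetry groups make sparse projection easy**, and answer the question for all groups.

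### 1.1 Problem Definition

Let $1\le s<n$ and $C_s=\{y\in\mathbb R^n:\|y\|_0\le s\}$. A subgroup $G$ of the symmetric group $\mathfrak S_n$ acts on $\mathbb R^n$ by permuting coordinates. We consider closed convex $G$-invariant sets $C$ with $C\cap C_s\ne\emptyset$, of two kinds: **nonnegative** sets, which lie in $\mathbb R^n_+$, and **sign-free** sets, which are invariant under all sign changes. For $G=\mathfrak S_n$, these are the nonnegative type-1 and the type-2 sets of [3,15]. Given $x\in\mathbb R^n$, the task is to find a **sparse projection**, that is, a solution of

$$\min_{y\in C\cap C_s}\|y-x\|^2. \tag{SP}$$

An algorithm knows $G$, $s$, $x$ and the kind of $C$. It accesses $C$ through **convex subproblems**: it submits a proper lower semicontinuous convex function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, and receives some minimizer of $\varphi$ over $C$ with finite value, or a report that none exists. This covers membership tests, linear optimization, and projection onto $C$ with or without a prescribed support.

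Let $Q_G(s)$ be the least worst-case number of subproblems with which a deterministic algorithm solves (SP). It will turn out to be the same for both kinds of sets.

### 1.2 Related Work

**Sorting rules** were obtained for the simplex by Kyrillidis et al. [12] and for general symmetric sets by Beck and Hallak [3]; see also Lu [14]. In our notation, $Q_{\mathfrak S_n}(s)=1$. Without a sign condition, $s+1$ candidate supports suffice [3]. Eberhard and Roshchina [8] explained such rules through the chambers of finite reflection groups. Recent algorithms [9,15] retain full permutation symmetry, while [6] treats other sets by giving up exact projection. We know of no earlier classification for general groups.

**Fundamental domains** are used for symmetry breaking in integer programming, where Dirichlet domains and their relation to stabilizer chains have been studied [17]. Our invariant counts the supports that occur in a Dirichlet domain, and Lemma 2 is a version of the stabilizer construction.

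**Permutation group theory** provides bounds on base sizes of primitive groups [1,7] and on the number of orbits on subsets [2]. Combined with Theorem 1 below, such bounds give lower bounds on $Q_G(s)$ in special cases. They do not give the classification. For example, for fixed $s$ the group of row and column permutations of an $m\times m$ matrix has boundedly many orbits on $s$-sets, and its base size exceeds $s$ for large $m$. Nevertheless, it requires $n^{\Omega(s)}$ subproblems.

Our proofs borrow several **standard devices**: a resisting oracle [16], points on a sphere as in Behrend's construction [4], random selection of an induced matching in the spirit of [5], and the halving argument for witness sets [11].

### 1.3 Main Contributions

Join two coordinates if some 3-cycle in $G$ moves both. The connected components $\Lambda_1,\dots,\Lambda_b$, of sizes $n_1,\dots,n_b$, are the **alternating blocks** of $G$. A **profile** is an integer vector $(s_1,\dots,s_b)$ with $0\le s_i\le n_i$ and $\sum_i s_i=s$. Let $M_G(s)$ be the number of profiles.

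(i) **An exact formula.** $Q_G(s)$ is the largest number of leading supports, defined in Section 2.2. Randomization saves at most a factor of three (Theorem 1). One subproblem suffices exactly when $G$ is $s$-transitive (Corollary 1).

(ii) **A classification.** There are absolute constants $c>0$ and $s_0$ such that, for every $G\le\mathfrak S_n$ and $s_0\le s\le n/2$,

$$\tfrac12M_G(s)^c\ \le\ Q_G(s)\ \le\ 2M_G(s)^2 \tag{1}$$

(Theorem 3). The upper bound comes from sorting within each block. The lower bound is the main result.

(iii) **Arbitrary sign structure.** Up to a polynomial in $s$, the same classification holds for every group of signed permutations.

### 1.4 Paper Organization

Section 2 contains the preliminaries. Section 3 proves the exact formula and the upper bounds. Section 4 proves the lower bound. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and Group-Theoretic Background

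Logarithms are to base two, and $[n]=\{1,\dots,n\}$. We write $G_{(B)}$ for the pointwise stabilizer of $B$, and $G^\Omega$ for the group induced on an invariant set $\Omega$. The alternating group on $\Delta$, fixing all other points, is $\operatorname{Alt}(\Delta)$.

A collection of 3-cycles whose supports form a connected hypergraph generates the alternating group on their union (see [7, Section 3.3]). Hence $\operatorname{Alt}(\Lambda_i)\le G$ for each $i$. The group $G$ permutes its alternating blocks. We also use that a minimal normal subgroup of a finite group is a direct product of isomorphic simple groups, possibly cyclic.

The classification of finite simple groups enters only through the following standard estimates.

**Fact 1 (Simple groups of given degree)** *There is an absolute integer $K_0$ such that every nonabelian simple subgroup $T$ of $\mathfrak S_d$ has the following properties.*

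*(a) Some $g\in T\setminus\{1\}$ has at most $d^{K_0}$ images under $\operatorname{Aut}(T)$. If $T\cong\operatorname{Alt}([a])$, one may take $g$ to correspond to a 3-cycle.*

*(b) If $T$ is not isomorphic to an alternating group, then $\log|T|\le K_0\log^2d$.*

This is clear for alternating groups, and there are finitely many sporadic groups. For a group of Lie type of rank $\ell$ over $\mathbb F_q$, one has $d\ge q^{\Omega(\ell)}$ [13], $|T|\le q^{O(\ell^2)}$ and $|\operatorname{Out}T|\le q^{O(\ell)}$ [10, Chapter 5]. This gives (b), and also (a) for bounded $\ell$. For large $\ell$, the group is classical and has a nontrivial element represented by a matrix $I+A$ with $\operatorname{rank}A\le2$. There are only $q^{O(\ell)}$ such matrices, which gives (a).

### 2.2 Leading Supports

A vector $y\ge0$ is **$(G,x)$-leading** if

$$x^T(gy)<x^Ty\qquad\text{for all }g\in G\text{ with }gy\ne y.$$

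Its support is then a **leading support**. A sum of leading vectors is leading. Define

$$\nu_G(s)=\max_{x\in\mathbb R^n}\#\{(G,x)\text{-leading supports of size exactly }s\}.$$

The condition on $x$ is open and is unchanged by adding a constant vector. The maximum is therefore attained at a positive $x$ with distinct entries.

## 3 An Optimal Projection Method

### 3.1 The Exact Number of Convex Subproblems

For sign-free sets, we first change signs so that $x\ge0$.

**Lemma 1 (Leading supports suffice)** *Let $x^k\to x$, where each $x^k\ge x$ has distinct entries. Suppose that $\mathcal S$ contains all $(G,x^k)$-leading supports of size $s$, for every $k$. Then some sparse projection of $x$ is supported inside a member of $\mathcal S$.*

*Proof* Fix $k$ and put $z=x^k$. There is a sparse projection $y\ge0$ of $z$; in the sign-free case, take absolute values. Choose an $s$-set $S$ containing its support.

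Since $z$ has distinct entries, the forms $w\mapsto z^T(gw)$ on $\mathbb R^S$ coincide only for elements $g$ that agree on $S$. Thus, for generic $w\ge0$ with support $S$, the orbit of $w$ has a unique maximizer $gw$ of the inner product with $z$. This vector is leading, so $gS\in\mathcal S$.

Let $w\to y$ along a sequence on which $g$ is constant. Then $z^T(gy)\ge z^Ty$. The vector $gy$ is feasible and has the same norm as $y$, so it is a sparse projection of $z$ supported in $gS$. As $k\to\infty$, these projections remain bounded, and any cluster point has the required properties. □

**Theorem 1 (Exact complexity)** *For both kinds of sets, $Q_G(s)=\nu_G(s)$. A randomized algorithm with success probability at least $2/3$ needs at least $\nu_G(s)/3$ subproblems in the worst case. Both lower bounds hold for polytopes.*

*Proof* Write $\nu=\nu_G(s)$. For the upper bound, choose the sequence in Lemma 1 so that all its terms have the same family $\mathcal S$ of leading supports of size $s$. This choice does not depend on $C$. For each $S\in\mathcal S$, project $x$ onto the vectors of $C$ supported in $S$, and keep the best result.

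**Step 1: A polytope with $\nu$ competing vertices.** Let $x>0$ attain $\nu$. Take leading vectors $y^1,\dots,y^\nu$ with distinct supports of size $s$, scaled so that $x^Ty^i=1$. Let $\Gamma=G$ in the nonnegative case. In the sign-free case, let $\Gamma$ be generated by $G$ and the sign changes. Put

$$P=\operatorname{conv}\big(\{0\}\cup\Gamma y^1\cup\dots\cup\Gamma y^\nu\big).$$

Every point of $\Gamma y^i$ other than $y^i$ has inner product less than one with $x$. Hence the orbits are distinct, and the face of $P$ maximizing $x^Ty$ is $\operatorname{conv}\{y^1,\dots,y^\nu\}$. A convex combination involving two of the $y^i$ has more than $s$ nonzeros. So the $y^i$ are vertices of $P$, and they are the only $s$-sparse points of this face.

**Step 2: Cutting off the vertices.** Choose $a_i$ such that $y^i$ is the unique maximizer of $a_i^Ty$ on $P$. By averaging, take $a_i$ invariant under the stabilizer of $y^i$ in $\Gamma$. Define

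$$U_i=\{y\in P:a_i^Ty>a_i^Ty^i-\eta\},$$

and call its $\Gamma$-images the caps of class $i$. There is one cap at each point of $\Gamma y^i$. For small $\eta>0$, the closures of the caps are pairwise disjoint and miss $0$.

Obtain $C^0$ from $P$ by removing all caps, and $C^i$ by removing all caps except those of class $i$. These are $\Gamma$-invariant polytopes containing $0$.

For $i\ge1$, the point $y^i$ is the unique maximizer of $x^Ty$ on the compact set $C^i\cap C_s$. A sparse projection of $\lambda x$ maximizes $x^Ty-\|y\|^2/(2\lambda)$. Fix $\lambda$ so large that, for every $i\ge1$, all sparse projections of $\lambda x$ for $C^i$ lie in $U_i$. None of them belongs to $C^0$.

**Step 3: A subproblem tests at most one class.** Let $C$ be one of these polytopes, and let $\varphi$ be submitted. If $\varphi\equiv+\infty$ on $P$, report that no minimizer exists. Otherwise fix a minimizer $v$ over $P$, and return it if $v\in C$.

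If $v\notin C$, then $v$ lies in a removed cap $U$. If $\varphi\equiv+\infty$ on $P\setminus U$, report that no minimizer exists. Otherwise, join $v$ to a minimizer over $P\setminus U$. By convexity, the point where this segment leaves $U$ is also a minimizer over $P\setminus U$. It lies in no cap, so it minimizes $\varphi$ over $C$. Return this point.

Make all these choices depend only on $\varphi$. The answers for $C^0$ and $C^i$ then differ only if $v$ lies in a cap of class $i$.

An algorithm that uses fewer than $\nu$ subproblems on $C^0$ therefore has the same output on some $C^i$, and is wrong on one of the two. For a randomized algorithm with $q$ subproblems, there is an $i$ for which the two runs differ with probability at most $q/\nu$. The output must lie in $C^0$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. Hence $q\ge\nu/3$. □

*Remark 1 (Penalty subproblems and stationarity)* With a scalar Hessian approximation, eliminating the free block from the penalty subproblem of [15] leaves (SP). So the lower bound applies to solving that subproblem globally. It also applies to testing the $L$-stationarity condition $y\in P_{C\cap C_s}(y-\nabla f(y)/L)$. Indeed, for $f(y)=\frac12\|y-\lambda x\|^2$ and $L=1$, a sparse projection for $C^0$ is $L$-stationary for $C^0$ and for no other $C^i$.

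The next lemma spends part of the support to reduce the group. We refer to this as **pinning** the set $B$.

**Lemma 2 (Pinning)** *If $S_1,\dots,S_q\subseteq[n]\setminus B$ are $(G_{(B)},x)$-leading supports, then $B\cup S_1,\dots,B\cup S_q$ are $(G,x')$-leading supports for a common $x'$.*

*Proof* Let $w$ have distinct positive entries on $B$ and vanish elsewhere. For a leading vector $y$ with support $S_i$, set $x'=x+\lambda w$ and $y'=y+\lambda w$. If $g\in G_{(B)}$, then $y'-gy'=y-gy$ and $x'^T(y'-gy')=x^T(y-gy)$. Otherwise $gw\ne w$, and

$$x'^T(y'-gy')=\tfrac12\lambda^2\|w-gw\|^2+O(\lambda),$$

which is positive for large $\lambda$. □

**Corollary 1 (When one subproblem suffices)** *$Q_G(s)=1$ if and only if $G$ is $s$-transitive.*

*Proof* If $G$ is $s$-transitive and $x$ has distinct entries, the only leading support of size $s$ indexes the $s$ largest entries.

Otherwise, there are a set $B$ with $|B|<s$ and points $i,j\notin B$ in different $G_{(B)}$-orbits. Enlarge $B$ to size $s-1$, avoiding $i$ and $j$. Both $\{i\}$ and $\{j\}$ are $(G_{(B)},e_i+e_j)$-leading, so Lemma 2 gives $\nu_G(s)\ge2$. □

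### 3.2 Blockwise Sorting

The following method uses only the alternating blocks.

**Algorithm 1** Blockwise Sorting for (SP)

1. Sort each $\Lambda_i$ by decreasing $x_j$, breaking ties arbitrarily.
2. For each profile, form the supports that consist of the first $s_i$ indices of each $\Lambda_i$. In any block with $s_i=n_i-1\ge2$, also allow omitting the second-last index instead of the last.
3. Solve the convex projection problem on each support, and return the best point.

**Proposition 1 (Upper bound)** *Algorithm 1 solves (SP) with at most $2M_G(s)^2$ subproblems.*

*Proof* By Lemma 1, it suffices to show that the list contains every leading support $S$ of size $s$ when $x$ has distinct entries in the chosen order. Let $y$ be a leading vector with support $S$, and put $s_i=|S\cap\Lambda_i|$.

Suppose $s_i\le n_i-2$. A 3-cycle through two indices of $\Lambda_i\setminus S$ can move any one nonzero of $y$ in $\Lambda_i$ to any index of $\Lambda_i\setminus S$. So $S\cap\Lambda_i$ consists of the first $s_i$ indices.

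Suppose $s_i=n_i-1$, and the omitted index $j$ satisfies $x_j>x_{j'}>x_{j''}$ for some $j',j''\in\Lambda_i$. Then the cycle $j''\to j'\to j\to j''$ increases $x^Ty$, a contradiction. This proves correctness.

A profile with $k$ blocks satisfying $s_i=n_i-1\ge2$ contributes $2^k$ supports. For each even subset of these blocks, raising half of its entries by one and lowering the others by one gives a profile, and these profiles are distinct. Hence $2^k\le2M_G(s)$. □

**Proposition 2 (Signed permutation groups)** *Let $\Gamma$ be any group of signed permutations, and let $G$ be its group of underlying permutations. For $s\le n/2$, problem (SP) over closed convex $\Gamma$-invariant sets can be solved with at most $\big((s+1)M_G(s)\big)^4$ subproblems.*

*Proof* We construct a list of supports independent of $C$. By the limiting argument above, we may assume that the $|x_j|$ are distinct. Every 3-cycle of $G$ has a lift in $\Gamma$ that fixes all other coordinates, namely the fourth power of any lift.

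Let $y$ be a sparse projection with support $S$, and put $s_i=|S\cap\Lambda_i|$. Suppose $1\le s_i\le n_i-2$. Let $a<a'$ be the two smallest indices in $\Lambda_i\setminus S$. There are at most $\binom{s_i+2}2$ possibilities for this pair. For $j\in\Lambda_i\setminus\{a,a'\}$, fix such a lift $\gamma_j$ of the cycle $j\to a\to a'\to j$, and write $\gamma_je_j=\epsilon_je_a$.

Take $j\in S$ and $j'\notin S$ in $\Lambda_i\setminus\{a,a'\}$. Then

$$\gamma_{j'}^{-1}\gamma_jy=y-y_je_j+\epsilon_j\epsilon_{j'}y_je_{j'},$$

and optimality gives $\epsilon_jy_j(\epsilon_jx_j-\epsilon_{j'}x_{j'})\ge0$. So, when $\Lambda_i\setminus\{a,a'\}$ is ordered by $\epsilon_jx_j$, the set $S\cap\Lambda_i$ is the union of an initial and a final segment. There are at most $\binom{s_i+2}2(s_i+1)\le(s_i+1)^3$ possibilities for it. The same bound is trivial for the other values of $s_i$.

Put $M'=\sum_{r\le s}M_G(r)$. There are $M'$ possible vectors $(s_i)$, and each has $\prod_i(s_i+1)\le M'$. Thus $(M')^4$ supports suffice. The numbers $M_G(r)$ are the coefficients of $\prod_i(1+z+\dots+z^{n_i})$, which are symmetric and unimodal. Hence $M'\le(s+1)M_G(s)$. □

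## 4 Lower Bound Analysis

We show that, after a few coordinates are pinned, a group with many alternating blocks has many small sets that can be added to a support independently. We first find such sets within the orbits of minimal normal subgroups, and then assemble them.

### 4.1 Separated Families

For a permutation group $H$, an **$H$-separated family** of **width** $t\ge2$ is a family of disjoint $t$-sets with the following property: any $H$-image of a member that is contained in the union of the family is itself a member. The property passes to subfamilies and to subgroups. There are two immediate constructions.

**(P1)** If $H$ fixes $q$ points, then pairing them gives $\lfloor q/2\rfloor$ members.

**(P2)** If $H$ permutes $q$ disjoint sets of size at least two, then one pair from each gives $q$ members.

**Lemma 3 (From separated families to supports)** *Suppose $[n]\setminus B$ contains a $G_{(B)}$-separated family of $p$ sets of width $t$. If $pt\le n-s$ and $|B|+jt\le s$, then $\nu_G(s)\ge\binom pj$.*

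*Proof* Let the members be $E_1,\dots,E_p$. Enlarge $B$ to size $s-jt$, avoiding their union. Choose unit vectors $y^i\ge0$ with supports $E_i$ and all entries below $(t-1)^{-1/2}$, such that none is a permutation of another. Small generic perturbations of the uniform vectors will do. Put $x=\sum_iy^i$, so that $x^Ty^i=1$.

Let $h\in G_{(B)}$. If $hE_i$ is not contained in the union, then $x^T(hy^i)$ has at most $t-1$ nonzero terms, each below $1/(t-1)$. Otherwise $hE_i=E_l$ for some $l$, and $x^T(hy^i)=(y^l)^T(hy^i)\le1$. Equality forces $hy^i=y^l$, and hence $l=i$.

So each $y^i$ is $(G_{(B)},x)$-leading. Apply Lemma 2 to the sums of $j$ of them. □

### 4.2 Separated Families in One Cell

A **non-natural pair** of degree $d$ consists of groups $N\trianglelefteq F\le\operatorname{Sym}(\Delta)$ with $|\Delta|=d$, where $N$ is transitive, is a direct product of isomorphic simple groups, and differs from $\operatorname{Alt}(\Delta)$. Throughout this subsection, $(F,N)$ is such a pair and $d\ge d_0$, where $d_0\ge8$ is a sufficiently large absolute constant. Put $K=K_0+2$.

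**Lemma 4 (Few generators with a large orbit)** *There is a set $X\subseteq N$, invariant under conjugation by $F$, with $|X|\le d^K$ and the following property. For every real $r\ge\log^5d$, some set of at most $r$ elements of $X$ generates a group with an orbit of size at least $\min\{d,r^{3/2}\}$.*

*Proof* If $N$ is abelian, then it is regular and has at most $\log d$ generators. Take $X=N$.

Otherwise, $N=T_1\times\dots\times T_m$ with $T_i\cong T$ nonabelian simple. Since $2^m\le d!$, we have $m\le d^2$. Let $X$ consist of the images of the element in Fact 1(a) under all isomorphisms $T\to T_i$. Then $X$ is $F$-invariant and $|X|\le d^K$.

The orbits of a product of factors all have the same size, since the product is normal in $N$. If the product is intransitive, adding a suitable factor at least doubles that size. So at most $\log d$ factors generate a transitive group. Each factor is generated by at most $\log|T|$ elements of $X$, and by at most $a$ of them if $T\cong\operatorname{Alt}([a])$. By Fact 1(b), at most $r$ elements generate a transitive group unless

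$$T\cong\operatorname{Alt}([a])\quad\text{with}\quad a>r/\log d.$$

Assume this case, identify each factor with $\operatorname{Alt}([a])$, and fix $\delta\in\Delta$. We claim that $\delta$ is moved by two 3-cycles that either belong to different factors or have disjoint supports in $[a]$. Each factor moves $\delta$, so the claim holds if $m\ge2$.

Suppose that $m=1$ and the claim fails. The stabilizer $J$ of $\delta$ omits some 3-cycle, and so contains all 3-cycles disjoint from it. Thus $J$ has an alternating block $\Lambda\subseteq[a]$ of size at least $a-3$. If two points lay outside $\Lambda$, we could complete each by two points of $\Lambda$ and obtain two disjoint 3-cycles outside $J$. Hence $J$ contains a point stabilizer of $\operatorname{Alt}([a])$, which is a maximal subgroup. This gives $N=\operatorname{Alt}(\Delta)$, a contradiction.

Let $u=\lfloor r/(2\log d)\rfloor\le a/2$. Extend the two 3-cycles to commuting copies $W_1,W_2$ of $\operatorname{Alt}([u])$, generated together by at most $2u\le r$ elements of $X$. Both act faithfully on $O=W_1W_2\delta$, since they are simple and move $\delta$.

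If $W_1$ is intransitive on $O$, then $W_2$ permutes its orbits nontrivially. There are then at least $u$ such orbits, each of size at least $u$. If $W_1$ is transitive, then $W_2$ is semiregular, and $|O|\ge u!/2$. In both cases,

$$|O|\ge u^2\ge r^2/(9\log^2d)\ge r^{3/2}.\qquad\square$$

Set $t_0=2K+2$, $\alpha=1/(3t_0)$ and $\beta=\alpha/8$.

**Lemma 5 (A separated family without pinning)** *There is an $F$-separated family of width at most $t_0$ with at least $d^\alpha$ members.*

*Proof* **Step 1: A tuple with a small orbit.** By Lemma 4 with $r=d^{2/3}$, at most $d^{2/3}$ elements of $X$ generate a transitive group. So some $g\in X$ moves at least $d^{1/3}$ points. Greedily choose $\delta_1,\dots,\delta_{K+1}$ so that the $t_0$ points $\delta_i,g\delta_i$ are distinct, and let $I_0$ be the set of these points.

For nonempty $I\subseteq I_0$, let $o(I)$ be the number of restrictions $h|_I$ with $h\in F$, and put $\omega(I)=o(I)/d^{|I|}$. The restriction $h|_{I_0}$ is determined by the points $h\delta_i$ and the element $hgh^{-1}\in X$. Hence $o(I_0)\le d^{2K+1}$, that is, $\omega(I_0)\le1/d$.

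Choose a minimal nonempty $I\subseteq I_0$ with $\omega(I)<d^{-3\alpha(|I|-1)}$; the set $I_0$ satisfies this inequality. Singletons have $\omega=1$, so $t:=|I|\ge2$. By minimality, every partition of $I$ into $l\ge2$ nonempty parts satisfies

$$\frac{o(I)}{o(I_1)\cdots o(I_l)}=\frac{\omega(I)}{\omega(I_1)\cdots\omega(I_l)}\le d^{-3\alpha(l-1)}. \tag{2}$$

**Step 2: Random translates.** Let $p=\lceil d^\alpha\rceil$, and put $E_i=h_iI$ for independent uniform $h_1,\dots,h_p\in F$. Two given translates intersect with probability at most $t^2/d$.

Suppose that the translates are disjoint but not separated. Then some $hI$ lies in their union and meets $l\ge2$ of them. So there are a partition $I_1,\dots,I_l$ of $I$, distinct indices $i_1,\dots,i_l$, and injections $\pi_j:I_j\to I$ such that

$$h_{i_j}\circ\pi_j=h|_{I_j}\quad(j=1,\dots,l)\qquad\text{for some }h\in F. \tag{3}$$

Fix the partition, the indices and the injections. The maps $h_{i_j}\circ\pi_j$ are independent, and each is uniform on an $F$-orbit of maps. For (3) to be possible, this orbit must be that of the inclusion of $I_j$, which has size $o(I_j)$. Exactly $o(I)$ combinations then satisfy (3). Thus (2) bounds the probability of (3).

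The total probability of failure is at most

$$\frac{p^2t^2}{d}+O\Big(\sum_{l=2}^tp^ld^{-3\alpha(l-1)}\Big)=O(d^{-\alpha})<1.\qquad\square$$

**Lemma 6 (A separated family at every scale)** *For every real $R\ge16$, there are a set $B\subseteq\Delta$ with $|B|\le d/R$ and an $F_{(B)}$-separated family in $\Delta\setminus B$, of width at most $t_0$, with at least $dR^{\beta-1}$ members.*

*Proof* If $R\ge d^{1-\alpha/2}$, then $dR^{\beta-1}\le d^{\alpha/2+\beta}\le d^\alpha$, and Lemma 5 applies with $B=\emptyset$.

Otherwise, $j:=d/R>d^{\alpha/2}$. Apply Lemma 4 with $r=j/(4K\log d)$, and consider all $F$-conjugates of the resulting tuple of generators. There are at most $d^{Kr}=2^{j/4}$ of them.

While more than one tuple remains, choose $i$ and $\delta$ for which the value $g_i\delta$ is not the same in all remaining tuples. Keep only those with a least frequent occurring value $\delta'$, and put $\delta$ and $\delta'$ into $B$. Each step at least halves the number of tuples. After at most $j/4$ steps, exactly one conjugate tuple satisfies all the recorded equations $g_i\delta=\delta'$.

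Conjugation by $F_{(B)}$ preserves these equations, so $F_{(B)}$ centralizes that tuple. Add to $B$ one point of the large orbit of the group it generates. Now $|B|\le j/2+1\le j$, and $F_{(B)}$ fixes that orbit pointwise.

The orbit has at least $4jR^\beta$ points. Indeed, $d=jR\ge4jR^\beta$, and for large $d$,

$$r^{3/2}\ge4j^{5/4}\ge4jd^{\alpha/8}\ge4jR^\beta.$$

By (P1), its points outside $B$ give at least $(4jR^\beta-j-1)/2\ge jR^\beta$ pairs. □

### 4.3 Separated Families in an Arbitrary Group

For each $G$-orbit $\Omega$ of size at least two, fix a minimal normal subgroup $N_\Omega$ of $G^\Omega$. Call its orbits **cells**. Fixed points of $G$ are also cells. The group $G$ permutes the cells, transitively within each $\Omega$. A cell $\Delta$ is

- **small** if $|\Delta|<d_0$;
- **natural** if $|\Delta|\ge d_0$ and $N_\Omega$ induces $\operatorname{Alt}(\Delta)$;
- **non-natural** otherwise.

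In the last case, the groups induced on $\Delta$ by its setwise stabilizer and by $N_\Omega$ form a non-natural pair.

Natural cells may be tied to one another, and we record this as follows. If $\Omega$ consists of natural cells, then $N_\Omega$ is a product of alternating groups, and exactly one factor acts nontrivially on each cell. For $\delta\in\Omega$, let $J_\delta$ be the stabilizer of $\delta$ in that factor. Call points $\delta\in\Omega$ and $\delta'\in\Omega'$ of natural cells **twins** if some isomorphism $N_\Omega\to N_{\Omega'}$ commutes with conjugation by $G$ and maps $J_\delta$ onto $J_{\delta'}$. Here $\Omega'=\Omega$ is allowed. This is a $G$-invariant equivalence relation.

A $G$-equivariant automorphism of $N_\Omega$ commutes with all inner automorphisms. It is therefore the identity, because $N_\Omega$ has trivial center. So distinct points of one cell are never twins. Moreover, isomorphisms between alternating groups of degree at least eight map point stabilizers to point stabilizers. So if two cells contain a pair of twins, the twin relation is a bijection between them.

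The points of natural cells are thus arranged in rectangular **grids**, whose rows are cells and whose columns are twin classes. The group $G$ permutes the rows, and it permutes the columns.

Call a natural cell **single** if it is the only row of its grid. If $\Omega$ consists of single cells, then each factor acts on only one cell, so

$$N_\Omega=\prod_{\Delta\subseteq\Omega}\operatorname{Alt}(\Delta), \tag{4}$$

where the product is over cells. In this case $N_\Omega$ is not $G$-isomorphic to $N_{\Omega'}$ for any other orbit $\Omega'$ of natural cells.

Let $D_1$, $D_2$ and $D_3$ be the numbers of points in small cells, in non-natural cells, and in grids with at least two rows. Let $D_4$ be the number of single cells.

**Lemma 7 (Counting alternating blocks)** $b\le3(D_1+D_2+D_3+D_4)$.

*Proof* Let $V$ be the set whose elements are the points counted by $D_1,D_2,D_3$ and the single cells. Let $Z$ be the kernel of the action of $G$ on $V$. Consider an orbit $\Omega$ of single cells.

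**Case 1: $Z$ acts nontrivially on $\Omega$.** Choose $Y$ minimal among the normal subgroups of $G$ that lie in $Z$ and act nontrivially on $\Omega$. Then $Y^\Omega\le\prod_\Delta\operatorname{Sym}(\Delta)$, and the group (4) has trivial centralizer in this product. Hence $1\ne[Y^\Omega,N_\Omega]\le Y^\Omega\cap N_\Omega$, which gives $Y^\Omega\ge N_\Omega$. The derived subgroup of $Y$ therefore acts nontrivially on $\Omega$. By minimality, $Y$ is perfect.

For every orbit $\Omega'$ of single cells, it follows that $Y^{\Omega'}\le N_{\Omega'}$. So $Y^{\Omega'}$ is trivial or equals $N_{\Omega'}$.

Suppose equality holds for some $\Omega'\ne\Omega$. The kernel of $Y$ on $\Omega'$ is a smaller normal subgroup of $G$, so it acts trivially on $\Omega$. We obtain a $G$-equivariant surjection $N_{\Omega'}\to N_\Omega$. It is an isomorphism by minimality of $N_{\Omega'}$, which is impossible for single cells.

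Thus $Y$ fixes every point outside $\Omega$, and $G$ contains the group (4). Each cell of $\Omega$ lies in one alternating block.

**Case 2: $Z$ acts trivially on $\Omega$.** Then $N_\Omega$ is a chief factor of $G/Z$. The factors arising from different such orbits are not $G$-isomorphic. By the Jordan–Hölder theorem for groups with operators, the product of their orders divides $|G/Z|$, and hence divides $|V|!$.

The exponent of $2$ in $|V|!$ is at most $|V|$, while its exponent in $d!/2$ is at least $d/2$ for $d\ge8$. By (4), the orbits in this case contain at most $2|V|$ points altogether.

Combining the cases gives $b\le D_1+D_2+D_3+D_4+2|V|=3|V|$. □

**Theorem 2 (Separated families in every group)** *There are absolute constants $R_0$ and $\gamma\in(0,1/2)$ with the following property. Let $G$ have $b$ alternating blocks, and let $k$ be an integer with $1\le k\le b/R_0$. Then there are a set $B$ with $|B|\le k$ and a $G_{(B)}$-separated family outside $B$, of width at most $t_0$, with at least $k(b/k)^\gamma$ members.*

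*Proof* By Lemma 7, some $D=D_i$ is at least $b/12$. Put $R=D/k\ge b/(12k)$. It suffices to find $c'kR^\beta$ members for an absolute $c'>0$, and then take $\gamma=\beta/2$ and $R_0$ large. Recall that $\beta<1/4$.

**Case 1: $D=D_1$ or $D=D_4$.** There are at least $D/d_0$ cells. At least half of them are fixed points, or at least half have two or more points. Either (P1) or (P2) gives at least $\lfloor kR/(4d_0)\rfloor$ members, with $B=\emptyset$.

**Case 2: $D=D_2$.** In each orbit of non-natural cells, apply Lemma 6 to one cell $\Delta$, obtaining a set $B_\Delta$ and a family. Transport both to each cell $g\Delta$ of the orbit, using one fixed $g\in G$ per cell. The union $B$ of the transported sets has size at most $D/R=k$. Retain only the families of the width that contributes the most members. There are at least $DR^{\beta-1}/t_0=kR^\beta/t_0$ of these members.

To check separation, let $h\in G_{(B)}$ map a member in $g_1\Delta$ into the union of the members. Its image lies in one cell $g_2\Delta$. If $B_\Delta\ne\emptyset$, then $h$ fixes a point of $g_1\Delta$, so $g_2=g_1$. Whether or not $B_\Delta$ is empty, $g_2^{-1}hg_1$ stabilizes $\Delta$ and fixes $B_\Delta$ pointwise. The image is therefore a member.

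**Case 3: $D=D_3$.** All rows and columns of the grids in question have at least two points. Suppose that grids with a side of length at most $\sqrt R$ contain at least $D/2$ points. Then there are at least $D/(4\sqrt R)=k\sqrt R/4$ rows, or that many columns, and (P2) applies.

Otherwise, grids with both sides longer than $\sqrt R$ contain at least $D/2$ points. If $k\le R^{1/4}$, there are at least $\sqrt R\ge kR^{1/4}$ rows, and (P2) applies again.

If $k>R^{1/4}$, put $u=\lfloor R^{1/4}\rfloor$. These grids contain at least $D/(8u^2)\ge k$ disjoint $u\times u$ subgrids. Let $B$ consist of the diagonals of $\lfloor k/u\rfloor\ge k/(2u)$ of them. An element that fixes a diagonal pointwise preserves the rows and columns through it, so it fixes the whole subgrid. Hence $G_{(B)}$ fixes at least $k(u-1)/2$ points outside $B$, and (P1) finishes the proof. □

### 4.4 The Classification

**Theorem 3 (Classification)** *There are absolute constants $c>0$ and $s_0$ such that (1) holds for every $G\le\mathfrak S_n$ and $s_0\le s\le n/2$.*

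*In the same range, let $\Gamma$ be any signed permutation group with underlying group $G$. The optimal number of subproblems for closed convex $\Gamma$-invariant sets lies between $M_G(s)^c/2$ and $\big((s+1)M_G(s)\big)^4$.*

*Proof* The upper bounds are Propositions 1 and 2. Sign-free $G$-invariant sets are $\Gamma$-invariant. By Theorem 1, it therefore remains to prove

$$\log M=O(1+\log\nu), \tag{5}$$

where $M=M_G(s)$ and $\nu=\nu_G(s)$. Take $s_0=2t_0$, and increase $R_0$ so that $R_0\ge16t_0^2$.

**Step 1: A bound in terms of the number of blocks.** With $\sigma=\min\{s,b\}$, we claim that

$$\sigma\log(2b/\sigma)=O(1+\log\nu). \tag{6}$$

Let $k=\min\{\lfloor s/2\rfloor,\lfloor b/R_0\rfloor\}$. If $k<t_0$, then $b<t_0R_0$, and (6) is trivial. Otherwise $\sigma/(2R_0)\le k\le\sigma/2$.

Put $R=b/k$, and keep $p=\lceil kR^\gamma\rceil$ members of the family in Theorem 2. Let $t$ be its width, and let $j=\lfloor k/t_0\rfloor\ge k/(2t_0)$. Then

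$$pt\le2t_0b/\sqrt R\le n/2\le n-s,\qquad |B|+jt\le2k\le s.$$

Lemma 3 gives $\nu\ge(p/j)^j\ge R^{\gamma j}$. Since $R\ge2b/\sigma$ and $j\ge\sigma/(4t_0R_0)$, this proves (6).

**Step 2: The case $s\le b$.** Here

$$M\le\binom{b+s-1}s\le(2eb/s)^s\le(2b/s)^{3s},$$

so (6) implies (5).

**Step 3: The case $s>b$.** Now (6) reads $b=O(1+\log\nu)$. Let $M_+$ count the profiles with all entries positive. Let $B$ contain one point of each block, so that $G_{(B)}$ preserves every block.

Fix $x$ with distinct entries. For a positive profile, select the indices of the $s_i-1$ largest entries in each $\Lambda_i\setminus B$. The indicator vector of this selection is $(G_{(B)},x)$-leading. By Lemma 2, $\nu\ge M_+$.

Any profile can be made positive by raising its zeros to one and subtracting the same total from the other entries, because $s>b$. The original profile is determined by the result, the set of zeros, and the subtracted vector. There are at most $2^b$ choices for the set and $\binom{2b}b\le4^b$ for the vector. Thus $M\le8^bM_+\le8^b\nu$, and (5) follows. □

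**Corollary 2 (Tractability criteria)** *Consider a sequence of permutation groups, or signed permutation groups, of degrees $n\to\infty$, and sparsity levels $s\le n/2$.*

*(i) A number $n^{O(1)}$ of subproblems suffices for all $s$ if and only if $\prod_i(n_i+1)=n^{O(1)}$. For groups transitive on the coordinates, this means that $b$ is bounded.*

*(ii) A number $\psi(s)\,n^{O(1)}$ suffices, for some function $\psi$, if and only if $b=n^{o(1)}$.*

*Proof* (i) The numbers $M_G(0),\dots,M_G(n)$ have sum $\prod_i(n_i+1)$ and are largest at $\lfloor n/2\rfloor$. Apply Theorem 3 and the upper bounds, which hold for all $s\le n/2$. In the transitive case, the product is $(n/b+1)^b$. A polynomial bound on it first forces $b=O(\log n)$, and then $b=O(1)$.

(ii) We have $\binom bs\le M_G(s)\le b^s$. If $b=n^{o(1)}$, then $b^s/n$ is bounded for each $s$. If $b\ge n^\varepsilon$ along a subsequence, then Theorem 3 gives a lower bound of order $n^{c\varepsilon s}$ for every fixed $s\ge s_0$. □

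## 5 Examples and Sharpness

**Groups without 3-cycles.** Here $M_G(s)=\binom ns$, so $Q_G(s)\ge\frac12\binom ns^c$ in the range of Theorem 3. This covers row and column permutations of a matrix with at least two rows and two columns, and vertex relabelings acting on the edges of a complete graph with at least four vertices. It also covers every primitive group other than the alternating and symmetric groups. For cyclic shifts, pinning one coordinate gives the explicit bound $Q_G(s)\ge\binom{n-1}{s-1}$.

**Interchangeable sectors.** Suppose that the coordinates form $b$ sectors of equal size at least $\max\{3,s\}$, with full symmetry inside each sector. Then $M_G(s)=\binom{s+b-1}{b-1}$, whether or not the sectors can also be exchanged. Exchanging sectors therefore gives at most a polynomial saving.

**The exponent $c$ cannot exceed $1/2$.** Let $G$ permute the columns of a $2\times m$ array. It has no 3-cycle. Let $x$ have distinct entries, and let $S$ be a leading support of size $s$. An index that is alone in its column in $S$ must be among the $s$ largest of its row. Otherwise, exchanging its column with a suitable column disjoint from $S$ would increase the inner product. Hence

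$$Q_G(s)\le4^s\sum_{j\le s/2}\binom mj=O(n^{s/2})\qquad\text{for fixed }s.$$

**A threshold $s_0$ is necessary.** For prime powers $q\ge5$, the group $\mathrm{PGL}_2(q)$ is 3-transitive on $n=q+1$ points and has no 3-cycle. Thus $Q_G(3)=1$, although $M_G(3)=\binom n3$.

## 6 Conclusion

For $s_0\le s\le n/2$, the cost of sparse projection onto $G$-invariant convex sets is determined, up to a polynomial, by the subgroup generated by the 3-cycles of $G$. Sorting within alternating blocks is therefore polynomially optimal among all methods that access the set through convex subproblems. A method that relies on cheap exact sparse projections cannot be extended to shift, graph or matrix symmetries on the strength of those symmetries alone.

The lower bounds concern exact projection in the oracle model, and a particular set may be easy for reasons other than its symmetry. We have not optimized $c$ or $s_0$. Their best values, and the corresponding classification for approximate projections, remain open.
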